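# The Sample Complexity of Classification with Multivariate Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

For multivariate losses that decrease with the number of true positives, optimal predictions are well understood when the labels are independent and their probabilities are known. We determine how much data is needed when the label distribution is unknown and arbitrarily dependent. The answer is an explicit index $D$, computed from the confusion matrices at which the loss changes. For every bounded loss in this class, $O(D\log 2D)$ label vectors suffice to estimate the expected losses of all predictions of a given size to fixed accuracy, and $\Omega(D)$ are necessary. No continuity is assumed, and the logarithm disappears for 0-1 valued losses. The lower bound already holds for independent labels conditioned on their sum. It extends to finding a near-optimal prediction whenever the decisive change in the loss occurs clearly above chance level, as it does for the standard losses. Depending on the loss, the sample complexity can be constant, logarithmic or linear in the number of labels, and intermediate rates also occur.

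## 1. Introduction

Retrieval, tagging and segmentation systems output a set of labels and are scored by a function of the resulting confusion matrix. Some scores are smooth, such as the F-measure and the Jaccard index. Others record only success or failure: whether some relevant item was retrieved, or whether the overlap with the truth exceeds one half. In each case one wants the prediction of smallest expected loss.

Natarajan et al. (2016), extending Lewis (1995), found one property that covers all of these scores: *TP monotonicity*. They proved that if the $n$ labels are independent, or if exactly one is positive, an optimal prediction consists of the most probable labels. They also proved that using estimated probabilities is consistent. That proof sums over all $2^n$ label vectors and gives no useful rate. Two questions remain. How many observations does a given loss require? And how many more does it require when the labels are dependent?

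In this paper, we answer both with one formula. To each interval of true-positive counts over which the loss drops appreciably, we attach an elementary function of five integers. The largest of these values, $D$, governs the sample complexity. The upper bound holds for all $2^n$-outcome distributions. The lower bound holds in a family with $O(n)$ parameters, which contains both models of Natarajan et al. (2016) and in which sorting is still optimal. Hence arbitrary dependence costs at most a factor $O(\log 2D)$ in data for evaluating any TP monotonic loss. For all the losses in Table 1 it costs only a constant factor, for prediction as well as evaluation.

The distributional assumption does save computation. Within the small family, sorting by empirical frequency is exactly minimax for all TP monotonic losses at once. Outside it, near-optimal prediction can be NP-hard.

**Related Work:** Dembczyński et al. (2011) optimize the F-measure under arbitrary dependence. Dembczyński et al. (2017) give finite-sample guarantees for independent instances under a Lipschitz condition. Nowak-Vila et al. (2019) obtain learning bounds that are polynomial in $n$ for several particular losses. Zhang (2026) studies a different resource, the dimension of convex surrogates, for the Jaccard loss. Some entries of Table 1 follow from known facts, including the positive definiteness of the Jaccard index (Gower, 1971) and the VC dimension of sparse disjunctions (Littlestone, 1988). We know of no earlier matching bounds for the whole class.

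Uniform convergence is governed abstractly by the fat-shattering dimension (Alon et al., 1997; Mendelson and Vershynin, 2003), and our main task is to compute it. We follow Kremer et al. (1999) in bounding a shattered set by the length of a sketch. In communication complexity, functions of the confusion matrix are called permutation invariant. Ghazi et al. (2016) characterized their complexity up to polynomial factors in terms of jumps, a notion we borrow, and Guan et al. (2024) refined this for interactive protocols. Sharp sketching bounds are known in special cases (Huang et al., 2006; Dasgupta et al., 2012; Pagh et al., 2014). Subsampling and hashing are standard in that literature. Here they are combined into one sketch that is tight for every shape of the confusion matrix.

## 2. Multivariate Loss Minimization from Samples

Label vectors $y$ and predictions $s$ are subsets of $[n]$. As in Natarajan et al. (2016), we work at a fixed input, and write $\mathbb P$ for the conditional distribution of $Y$. A loss $L(s,y)\in[0,1]$ is a function of the counts
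$$\mathrm{TP}=|s\cap y|,\quad \mathrm{FP}=|s\setminus y|,\quad \mathrm{FN}=|y\setminus s|,\quad \mathrm{TN}=n-|s\cup y|.$$
Its risk is $R(s)=\mathbf E\,L(s,Y)$. We fix the size $|s|=k$ until Section 4.1, and write
$$L(s,y)=\phi_j(|s\cap y|),\qquad j=|y|.$$
The function $\phi_j$ is defined on the *feasible* counts $\max(0,k+j-n),\dots,\min(k,j)$. Confusion matrices are listed in the order (TP, FP, FN, TN). We write $\wedge$ for the minimum. The symbols $\lesssim$ and $\asymp$ hide absolute constants unless stated otherwise.

### 2.1. Evaluation and prediction

A learner knows $L$ and $k$, and receives $m$ independent draws from an unknown $\mathbb P$ in a family $\mathcal P$. The draws may be repeated annotations, or outputs of a fitted generative model. There are two tasks.

- **Evaluation:** output a function $\hat R$ with $\mathbf E\max_{|s|=k}|\hat R(s)-R(s)|\le\epsilon$.
- **Prediction:** output $\hat s$ of size $k$ with regret $\mathbf E R(\hat s)-\min_{|s|=k}R(s)\le\epsilon$.

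Let $m_{\rm eval}(\epsilon;\mathcal P)$ and $m_{\rm pred}(\epsilon;\mathcal P)$ be the least $m$ for which some learner, possibly randomized, succeeds for every $\mathbb P\in\mathcal P$.

### 2.2. Ranking models

Let $\mathcal P_{\rm all}$ be the family of all distributions. Let $\mathcal P_{\rm rank}$ consist of those of the form
$$\mathbb P(y)=\theta(|y|)\prod_{i\in y}\eta_i\prod_{i\notin y}(1-\eta_i),\qquad \eta\in[0,1]^n,\ \theta\ge0 .$$
Taking $\theta\equiv1$ gives independent labels. Taking $\theta$ supported on $|y|=1$ gives the multinomial distributions. In every ranking model, the $k$ labels with the largest $\eta_i$ form an optimal prediction for the losses defined next (Lemma 1).

## 3. Main Results

All proofs are in the appendices. We use the weak form of the condition of Natarajan et al. (2016), so that success-or-failure losses are included.

**Definition 1** (TP Monotonicity). *$L$ is TP monotonic if every $\phi_j$ is nonincreasing.*

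**Definition 2** (Jumps). *A window is a triple $W=(j,t,\ell)$ with $\ell\ge1$ and with $t,t+\ell$ feasible for $j$. It is an $\epsilon$-jump if $\phi_j(t)-\phi_j(t+\ell)\ge\epsilon$. It is minimal if no proper subinterval of $[t,t+\ell]$ gives an $\epsilon$-jump. Its cells are the largest values of TP, FP, FN and TN on the window:*
$$a=t+\ell,\qquad b=k-t,\qquad c=j-t,\qquad d=n-k-j+t+\ell .$$

Let $\psi(x,z)=(x+z)\ln(x+z)-x\ln x-z\ln z$. This function is increasing, concave and homogeneous of degree one. It satisfies $\psi(x,z)\asymp x\ln(1+z/x)$ for $0<x\le z$, and $\ln\binom{x+z}{x}\le\psi(x,z)$ for integers.

**Definition 3** (Index). *For a window $W$, put*
$$w=\min(a,b,c,d,\ell^2),\qquad \rho=\frac{w}{\ell^2},\qquad U=\frac{\min(ad,bc)}{w},$$
$$\boxed{D(W)=\rho\,\big[\psi(a\wedge U,\;c\wedge U)+\psi(b\wedge U,\;d\wedge U)\big].}$$
*Let $D_L(\epsilon)$ be the largest index of a minimal $\epsilon$-jump, or $1$ if there is none.*

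Each part of the formula has a meaning. The quantity $\psi(a,c)+\psi(b,d)$ is roughly the logarithm of the number of predictions with this confusion matrix against a fixed $y$. The rate $\rho$ is the fraction of labels that must be inspected to tell the two ends of the window apart. The cap $U$ appears because the labels can be merged into about $U$ groups without hiding the jump.

**Theorem 1** (Evaluation). *There are absolute constants $\kappa,C>0$ such that, for all $n$, $k$, $\epsilon\in(0,1)$ and every TP monotonic $L$,*
$$\kappa D_L(\epsilon/\kappa)-1\;\le\; m_{\rm eval}(\epsilon;\mathcal P_{\rm rank})\;\le\; m_{\rm eval}(\epsilon;\mathcal P_{\rm all})\;\le\; C\,D\ln(2D)\,\frac{\ln(2/\epsilon)}{\epsilon^2},$$
*where $D=D_L(\kappa\epsilon)$. The empirical risk attains the upper bound. The factor $\ln(2D)$ can be omitted if $L$ takes only the values $0$ and $1$. It can be replaced by $1/\epsilon$ for distributions under which $|Y|$ is constant.*

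For prediction, the position of a jump matters too. Suppose $k=n/2$, and the loss is $1$ if $|y|=n/2$ and $\mathrm{TP}<n/8$, and $0$ otherwise. Then $D_L\asymp n$, but a random guess has exponentially small risk. We therefore compare jumps with the chance level $kj/n$.

**Definition 4** (Clear Jumps). *A window is clear if*
$$t+1-\frac{kj}{n}\;\ge\;\frac{\ell+\sqrt{\min(a,b,c,d)}}{4}.$$
*Let $D_L^+(\epsilon)$ be the largest index of a clear $\epsilon$-jump, or $1$ if there is none.*

**Theorem 2** (Prediction). *In the setting of Theorem 1,*
$$\kappa D_L^+(\epsilon/\kappa)-1\;\le\; m_{\rm pred}(\epsilon;\mathcal P_{\rm rank})\;\le\; m_{\rm pred}(\epsilon;\mathcal P_{\rm all})\;\le\; m_{\rm eval}(\epsilon/2;\mathcal P_{\rm all}).$$

Thus evaluation is characterized for every TP monotonic loss. Prediction is characterized whenever some jump of nearly the largest index is clear.

### 3.1. Recovered and New Results

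**Continuous losses:** Let $v=k/n$ and $p=j/n$. Suppose that for $0<v,p<1$,
$$L=\Psi(\mathrm{TPR},\mathrm{TNR},\mathrm{PPV},\mathrm{NPV},v,p),$$
where $\Psi$ is continuous on $[0,1]^6$ and does not depend on $n$. Here PPV is the precision and $\mathrm{NPV}=\mathrm{TN}/(n-k)$. All the losses tabulated by Natarajan et al. (2016) have this form. When one class is rare, the loss tends to a *recall profile*
$$r\mapsto\Psi(r,1-v,0,1,v,0)\quad\text{or}\quad r\mapsto\Psi(v,r,1,0,v,1),\qquad 0<v<1 .$$
When one class is rarely predicted, it tends to a *precision profile*
$$r\mapsto\Psi(0,1,r,1-p,0,p)\quad\text{or}\quad r\mapsto\Psi(1,0,p,r,1,p),\qquad 0<p<1 .$$
The chance values of $r$ in these four profiles are $v$, $1-v$, $p$ and $1-p$.

**Proposition 1.** *Let $L$ be TP monotonic and of this form, and fix a sufficiently small $\epsilon$. For both $\mathcal P_{\rm rank}$ and $\mathcal P_{\rm all}$, the quantity $\max_k m_{\rm eval}$ is*

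1. *$\Theta(n)$ if some recall profile is nonconstant;*
2. *$\Theta(\log n)$ if all recall profiles are constant but some precision profile is not;*
3. *$O(1)$ otherwise.*

*The same holds for $m_{\rm pred}$, provided that in cases 1 and 2 such a profile is nonconstant above its chance value.*

**Success-or-failure losses:** Every minimal jump now has $\ell=w=\rho=1$, so the index can be read off the boundary between success and failure.

**Proposition 2.** *For fixed small $\epsilon$, Table 1 gives the order of both $1+m_{\rm eval}$ and $1+m_{\rm pred}$, for both $\mathcal P_{\rm rank}$ and $\mathcal P_{\rm all}$.*

*Table 1. Sample complexity of TP monotonic losses. Names follow Natarajan et al. (2016).*

| Loss | Size $k$ | Samples |
|---|---|---|
| $F_\beta$, Jaccard, G-TP/PR | worst case | $1$ |
| Precision | worst case | $\log n$ |
| AM, G-Mean, H-Mean, AUC | worst case | $n$ |
| Subset 0/1 | any | $1$ |
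| More than $r\ge1$ mistakes | $16r^2\le k\le n/2$ | $r\log 2r$ |
| No true positive | $1\le k\le n/2$ | $k\log(n/k)$ |
| Jaccard index below $1/2$ | $\lfloor n/2\rfloor$ | $n$ |

Thresholding the Jaccard index therefore raises the cost from constant to linear. The intermediate values also occur. Let the loss fall linearly from $1$ to $0$ as the Jaccard index rises from $1/2$ to $1/2+\zeta$, where $\zeta\le1/100$. Then $D_L$ and $D_L^+$ have order $\min(n,\zeta^{-2})$ at $k=\lfloor n/2\rfloor$ (Appendix C.2).

## 4. Algorithms

### 4.1. Computing Near-Optimal Predictions

The upper bound of Theorem 1 applies to prediction by empirical risk minimization. Given samples $y^1,\dots,y^m$, scan the labels, and keep one partial prediction for each reachable vector $(|s|,|s\cap y^1|,\dots,|s\cap y^m|)$. This dynamic program finds an exact minimizer using at most $(k+1)^{m+1}$ states. For fixed $\epsilon$ it runs in polynomial time whenever the index is bounded.

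Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time method works for all losses. For the loss "no true positive" the task is maximum coverage, where it is NP-hard to distinguish full coverage from coverage at most $0.64$ (Feige, 1998).

**Remark on unrestricted sizes.** For each $k$, one sample changes the largest deviation of the empirical risk by at most $1/m$. By the bounded differences inequality, maximizing over $k$ adds at most $\sqrt{\ln(n+1)/(2m)}$ to its expectation. So the upper bounds hold for predictions of all sizes at once, with $\max_k D_L$ as the index and $O(\epsilon^{-2}\log n)$ additional samples. The evaluation lower bounds apply unchanged.

### 4.2. Finite-Sample Analysis of Sorting

In ranking models the optimal sample complexity is attained without knowing the loss.

**Theorem 3.** *Select the $k$ labels that occur most often in the sample, breaking ties uniformly at random. For every $m$ and every TP monotonic $L$, this rule has the smallest worst-case regret over $\mathcal P_{\rm rank}$. In particular, it satisfies the upper bounds of Theorem 2 on that family.*

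The minimax property is an instance of the classical argument for natural selection rules (Bahadur and Goodman, 1952; Eaton, 1967). The rate comes from Theorem 1.

## 5. Conclusions

One explicit index determines the data needed to evaluate any bounded TP monotonic loss, and it is attained by distributions for which sorting is optimal. Three matters remain open. We do not know whether the factor $\ln(2D)$ is ever necessary. We have not characterized prediction when $D_L^+$ is much smaller than $D_L$, or when the size of the prediction is free. Finally, the dependence on $\epsilon$ is not claimed to be sharp.

## References

N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 1997.

R. R. Bahadur and L. A. Goodman. Impartial decision rules and sufficient statistics. *Annals of Mathematical Statistics*, 1952.

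A. Dasgupta, R. Kumar, and D. Sivakumar. Sparse and lopsided set disjointness via information theory. In *APPROX-RANDOM*, 2012.

K. Dembczyński, W. Waegeman, W. Cheng, and E. Hüllermeier. An exact algorithm for F-measure maximization. In *NIPS*, 2011.

K. Dembczyński, W. Kotłowski, O. Koyejo, and N. Natarajan. Consistency analysis for binary classification revisited. In *ICML*, 2017.

M. L. Eaton. Some optimum properties of ranking procedures. *Annals of Mathematical Statistics*, 1967.

U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 1998.

B. Ghazi, P. Kamath, and M. Sudan. Communication complexity of permutation-invariant functions. In *SODA*, 2016.

J. C. Gower. A general coefficient of similarity and some of its properties. *Biometrics*, 1971.

Z. Guan, Y. Huang, P. Yao, and Z. Ye. Quantum and classical communication complexity of permutation-invariant functions. In *STACS*, 2024.

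W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

W. Huang, Y. Shi, S. Zhang, and Y. Zhu. The communication complexity of the Hamming distance problem. *Information Processing Letters*, 2006.

I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 1999.

D. D. Lewis. Evaluating and optimizing autonomous text classification systems. In *SIGIR*, 1995.

N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

N. Mantel and B. F. Hankey. The odds ratios of a 2×2 contingency table. *The American Statistician*, 1975.

S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. *Inventiones Mathematicae*, 2003.

N. Natarajan, O. Koyejo, P. Ravikumar, and I. S. Dhillon. Optimal classification with multivariate losses. In *ICML*, 2016.

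A. Nowak-Vila, F. Bach, and A. Rudi. Sharp analysis of learning with discrete losses. In *AISTATS*, 2019.

R. Pagh, M. Stöckel, and D. P. Woodruff. Is min-wise hashing optimal for summarizing set intersection? In *PODS*, 2014.

M. Zhang. Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549, 2026.

## A. Appendix A

### A.1. Elementary Properties

**Lemma 1** (Exchange). *Let $e,f$ be labels, and suppose that $\mathbb P(z\cup\{e\})\ge\mathbb P(z\cup\{f\})$ for all $z\subseteq[n]\setminus\{e,f\}$. If $f\in s$ and $e\notin s$, then replacing $f$ by $e$ does not increase the risk of any TP monotonic loss.*

*Proof.* This is the exchange argument of Natarajan et al. (2016). The risk decreases by
$$\sum_z\big[\mathbb P(z\cup\{e\})-\mathbb P(z\cup\{f\})\big]\big[\phi_{|z|+1}(|s\cap z|)-\phi_{|z|+1}(|s\cap z|+1)\big]\ge0.\qquad\square$$

In a ranking model the hypothesis holds whenever $\eta_e\ge\eta_f$.

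For a window, write $x=a\wedge c$ and $z=b\wedge d$. Every cell is at least $\ell$, and both $ad$ and $bc$ are at least $xz$. Therefore
$$\ell\le w\le\ell^2,\qquad U\ge\max(x,z),\qquad 2\le\rho(x+z)\le D(W)\le 2\rho n. \tag{1}$$

Two symmetries preserve $\rho$ and $D(W)$.

- **Complementing $y$** reverses the window and sends $(a,b,c,d)$ to $(b,a,d,c)$. If $L$ is also replaced by $1-L$, then TP monotonicity and the evaluation task are preserved.
- **Complementing both $s$ and $y$** sends $(a,b,c,d)$ to $(d,c,b,a)$, which exchanges the two $\psi$ terms. It preserves clearness and both tasks.

Both symmetries preserve $\mathcal P_{\rm rank}$.

A window has two *sides*, $\mathrm{TP}\le t$ and $\mathrm{TP}\ge t+\ell$. Fix a smallest cell. If it is $a$ or $d$, call the first side *good*, and otherwise call the second side good. Moving into the good side decreases that entry, so no entry can grow by more than the smallest cell. Hence
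$$(\mathrm{TP},\mathrm{FP},\mathrm{FN},\mathrm{TN})\le 2(a,b,c,d)\quad\text{on the good side.} \tag{2}$$

### A.2. Shattered Sets

Consider label vectors $y_1,\dots,y_q$, each with a window $W_i$ for $j=|y_i|$. Call them *shattered* if each of the $2^q$ choices of sides is realized by a prediction of size $k$. In this subsection we assume $D(W_i)\le D$ for all $i$.

**Lemma 2.** *If the vectors are shattered and all $\rho_i$ lie in $(\rho/2,\rho]$ for some $\rho\le1$, then $q\lesssim D$.*

*Proof.* Complement some of the $y_i$ so that $b_ic_i\le a_id_i$ for every $i$. Then $U_i=b_ic_i/w_i\ge\max(b_i,c_i)$. Reorder the vectors so that $U:=U_1$ is the largest $U_i$.

Choose the good side for $W_1$, and independent uniformly random sides for $W_2,\dots,W_q$. Let $s$ realize this choice. Let $s^\circ$ realize all the good sides. By (2), the Hamming distances satisfy
$$|s\triangle y_i|\le|s\triangle y_1|+|y_1\triangle s^\circ|+|s^\circ\triangle y_i|\le12U. \tag{3}$$

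*The sketch.* Put $A=120000$, $\pi=\min(1,A\rho)$ and $V=\lceil A\pi U\rceil$. Since $\pi U\ge b_1c_1/\ell_1^2\ge1$, we have $V\le2A\pi U$. Retain each label with probability $\pi$, and assign it to one of $V$ buckets uniformly. All these choices are independent of each other and of $s$, and we denote them by $\xi$. For a set $B$, let $g(B)\in\mathbb Z^V$ count the retained labels of $B$ in each bucket. We show that, given $\xi$, the vector $g(s)$ has entropy $O(D)$ and reveals each side with probability at least $0.99$.

*Entropy.* Drop the subscript on the cells of $W_1$. The vector $g(s\cap y_1)$ is determined by $g(B)$, where $B=s\cap y_1$ if $a\le c$, and $B=y_1\setminus s$ otherwise. By (2), $|B|\le2x$. The number $r$ of retained labels of $B$ therefore has mean at most $2\pi x$, and entropy at most $1+2\pi x$.

Given $r$, we can describe $g(B)$ in two ways.

- We can specify an $r$-subset of the retained labels of $y_1$, whose expected number is at most $2\pi\max(a,c)$. By concavity of $\psi$, this takes entropy at most $2\pi\psi(a,c)$.
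- We can specify a multiset of $r$ buckets. This takes entropy at most $\psi(2\pi x,V)\le2A\pi\psi(x,U)$.

Use the first description if $\max(a,c)\le U$, and the second otherwise. This gives
$$H(g(s\cap y_1)\mid\xi)\lesssim1+\pi\psi(a\wedge U,c\wedge U).$$
The same argument on the complement of $y_1$ handles $g(s\setminus y_1)$. Since $\pi\le2A\rho_1$,
$$H(g(s)\mid\xi)\lesssim D. \tag{4}$$

*Decoding.* Fix $i\ge2$, and now drop the subscript on the parameters $a,b,c,d,t,\ell$ of $W_i$. Condition on $s$, and consider its confusion matrix against $y_i$. Let $\Delta=|\mathrm{TP}-t-\ell/2|\ge\ell/2$. It is enough to estimate TP with error less than $\Delta$. Each entry of the matrix exceeds the corresponding cell of $W_i$ by at most $\Delta$. In particular,
$$\mathrm{FP}\le3b\Delta/\ell,\qquad \mathrm{FN}\le3c\Delta/\ell. \tag{5}$$

Let $\hat b$ and $\hat c$ be the numbers of retained false positives and false negatives. From $g(s)$ and $\xi$ we know $\hat b-\hat c$, and we know
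$$T=\sum_{\nu=1}^V\big(g(s)_\nu-g(y_i)_\nu\big)_+ .$$
Let $F(u,v)$ be the mean of this statistic when $u$ plus signs and $v$ minus signs are thrown into the buckets. An additional plus raises $T$ by one unless its bucket contains a minus, and never lowers it. An additional minus lowers $T$ by at most one, and only if its bucket contains a plus. Thus
$$F(u+1,v+1)-F(u,v)\ge1-\frac{u+v+1}{V}.$$

Among pairs with $u-v=\hat b-\hat c$ and $u+v\le V/2$, choose one for which $F(u,v)$ is closest to $T$. If there is no such pair, guess. Let $G$ be the event $\hat b+\hat c\le V/2$. By (3) and Markov's inequality, $G$ fails with probability at most $24/A$. On $G$, the displayed increment is at least $1/2$ between consecutive admissible pairs, so
$$|u-\hat b|\le4\,|T-F(\hat b,\hat c)|.$$

Redrawing the bucket of one sign changes $T$ by at most one. It changes $T$ only if the old or the new bucket contains an opposite sign. Given the retained set, the Efron–Stein inequality therefore gives $\operatorname{Var}T\le2\hat b\hat c/V$. Using (5) and $bc/\ell^2=\rho_iU_i\le\pi U$, we obtain
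$$\mathbf E\Big[\frac{(u-\hat b)^2}{\pi^2}\mathbf 1_G\Big]\le\frac{32\,\mathrm{FP}\cdot\mathrm{FN}}{V}\le\frac{288\Delta^2}{A}.$$

The margins of the retained confusion matrix are known. Hence $u$ yields an estimate of each retained entry, with error $|u-\hat b|$. Take the entry in the position of a smallest cell of $W_i$, and divide its estimate by $\pi$. This estimates the full entry, and hence TP.

It remains to bound the error due to subsampling. It is zero if $\pi=1$. If $\pi<1$, then $\rho_i<1$, so the smallest cell equals $w_i$, and $\pi\ge Aw_i/\ell^2$. The error then has mean zero and variance at most
$$\frac{w_i+\Delta}{\pi}\le\frac{\ell^2+\Delta\ell}{A}\le\frac{6\Delta^2}{A}.$$
Apply Chebyshev's inequality at $\Delta/2$ to each of the two errors. The side is decoded wrongly with probability at most $(24+1152+24)/A=0.01$.

The $q-1$ sides are uniform bits independent of $\xi$. Fano's inequality gives $H(g(s)\mid\xi)\ge(q-1)(\ln2)/2$, and (4) completes the proof. $\square$

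**Lemma 3.** *In a shattered set, $\rho_i/\rho_{i'}\le4D$ for all $i\ne i'$. Consequently $q\lesssim D\ln(2D)$.*

*Proof.* By (2), all predictions on the good side of $W_i$ lie within Hamming distance $2(x_i+z_i)$ of one fixed set. That set is $\emptyset$, $y_i$, $[n]\setminus y_i$ or $[n]$, according to which cells attain $x_i$ and $z_i$. Two of these predictions lie on opposite sides of $W_{i'}$. Using (1),
$$1/\rho_{i'}\le\ell_{i'}\le4(x_i+z_i)\le4D/\rho_i.$$
The rates therefore occupy $O(\ln 2D)$ dyadic intervals. Apply Lemma 2 to each. $\square$

### A.3. Proof of the Upper Bounds in Theorems 1 and 2

A class of $[0,1]$-valued functions *$\gamma$-shatters* points $y_i$ if there are levels $\theta_i$ such that every pattern of the inequalities $f(y_i)\le\theta_i$ or $f(y_i)\ge\theta_i+\gamma$ is realized. Let $\mathrm{fat}(\gamma)$ be the largest number of $\gamma$-shattered points. Mendelson and Vershynin (2003, Theorem 1) prove that, for every probability measure and every $0<u<1$, the class has an $L_2$ cover of radius $u$ and size at most
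$$(2/u)^{C_1\mathrm{fat}(\kappa_1u)},$$
where $C_1,\kappa_1>0$ are absolute constants.

Apply this to the functions $L(s,\cdot)$ with $|s|=k$, using the empirical measure and $u=\epsilon/4$. Symmetrization and the maximal inequality for finite classes show that the empirical risk achieves accuracy $\epsilon$ with
$$O\big((1+\mathrm{fat}(\gamma))\,\epsilon^{-2}\ln(2/\epsilon)\big)$$
samples, for any $\gamma\le\kappa_1\epsilon/4$. Take $\gamma=2\kappa\epsilon$, with $\kappa\le\kappa_1/8$.

Given a $\gamma$-shattered set, round its levels up to multiples of $\gamma/2$. The set is $(\gamma/2)$-shattered at the new levels. By TP monotonicity, the two inequalities at $y_i$ define the two sides of a $(\gamma/2)$-jump. Shrinking this jump to a minimal one preserves shattering. Lemma 3 now gives $\mathrm{fat}(\gamma)\lesssim D\ln(2D)$, with $D=D_L(\kappa\epsilon)$.

If $L$ is 0-1 valued, all minimal jumps have $\rho=1$, and one application of Lemma 2 suffices. If $|Y|$ is constant, the window can be chosen as a function of the rounded level. There are $O(1/\epsilon)$ such levels, so $O(1/\epsilon)$ applications suffice.

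Finally, a minimizer of $\hat R$ has regret at most $2\max_s|\hat R(s)-R(s)|$. $\square$

## B. Appendix B

### B.1. A Planted Construction

We make some labels surely positive or surely negative, so that random guessing among the others falls just short of the jump. We then hide a set of more probable labels that crosses it.

Fix $j$. For real $\mu$, let
$$T(\mu)=(\mu,\;k-\mu,\;j-\mu,\;n-k-j+\mu).$$
The *step* at $\tau$ is $\phi_j(\tau-1)-\phi_j(\tau)$. A table $(\alpha,\beta,\gamma,\delta)$ has rank one if $\alpha\delta=\beta\gamma$.

**Lemma 4.** *Let $\Lambda,h\ge1$. Let $E_0=(\alpha_0,\beta_0,\gamma_0,\delta_0)\le T(\mu_0)$ have rank one and smallest entry $\omega_0\in[h/\Lambda,\Lambda h^2]$. Write $T(\mu_0)-E_0=(p_0,f,f',q_0)$, and assume that $f,f'$ are integers. Suppose that the steps at those $\tau$ with*
$$h/\Lambda\le\tau-\mu_0\le\min(\Lambda h,\beta_0,\gamma_0) \tag{6}$$
*sum to at least $\epsilon$. Then, for a constant $\kappa_\Lambda>0$ depending only on $\Lambda$,*
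$$1+m_{\rm eval}(\kappa_\Lambda\epsilon;\mathcal P_{\rm rank})\ge\kappa_\Lambda\frac{\omega_0}{h^2}\,\psi(\beta_0,\delta_0).$$
*If $f=f'=0$, the same bound holds for $m_{\rm pred}$.*

*Proof.* Constants in this proof may depend on $\Lambda$.

*The core.* Let $p=\lfloor p_0\rfloor$ and $q=\lfloor q_0\rfloor$. Make $p+f'$ labels surely positive and $f+q$ labels surely negative. The remaining $N$ labels form the core. Put $K=k-p-f$ and $J=j-p-f'$. A *standard* prediction consists of $p$ designated sure positives, $f$ designated sure negatives, and $K$ core labels. We identify it with its core part.

The margins of the core are those of $(\alpha_0+e,\beta_0,\gamma_0,\delta_0+e')$, where $e=p_0-p$ and $e'=q_0-q$ lie in $[0,1)$. In particular $0<K,J<N$. Let $(\alpha,\beta,\gamma,\delta)$ be the rank-one table with these margins, so that $\alpha=KJ/N$. Its margins are within constant factors of those of $E_0$, and so are its entries. Its smallest entry $\omega$ thus satisfies $\omega\asymp\omega_0\lesssim h^2$. Moreover, the chance level $\mu=p+\alpha$ satisfies
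$$\mu_0-\mu=\frac{e\delta_0+e'\alpha_0+ee'}{N}\in[0,1].$$

For a $K$-subset $S$ of the core, let $\mathbb P_S$ choose a $J$-subset $Y$ of the core with probability proportional to $\exp(\lambda|S\cap Y|)$. Choose $\lambda\in(0,\infty]$ so that
$$\mathbf E|S\cap Y|=\alpha+\Delta,\qquad \Delta=\min(Mh,\beta,\gamma),$$
where the constant $M\ge1$ is fixed below. The value $\Delta=\beta\wedge\gamma$ corresponds to $\lambda=\infty$, which means the uniform distribution on sets of largest possible intersection with $S$. Together with the sure labels, each $\mathbb P_S$ is a product distribution conditioned on having $j$ positives. So it belongs to $\mathcal P_{\rm rank}$.

*Predictions far from $S$ are suboptimal.* For a standard $s$, define
$$r(s,S)=\frac{|s\cap S|-K^2/N}{K-K^2/N}\in[-1,1].$$
The marginals are constant on $S$, and constant on the rest of the core. Hence $\mathbf E\,\mathrm{TP}(s)=\mu+r\Delta$.

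Under a product distribution conditioned on its sum, labels have nonpositive pairwise covariances. This is the inequality $e_{J-2}e_J\le e_{J-1}^2$ for the elementary symmetric polynomials in the other labels' odds. Each of the four counts in the core therefore has variance at most its mean. The four variances are equal, so
$$\operatorname{Var}\mathrm{TP}(s)\le\omega+|r|\Delta. \tag{7}$$

Let $\tau$ satisfy (6), and suppose $r\le r_0:=1/(2\Lambda M)$. The gap $g=\tau-\mu-r\Delta$ is at least $h/(2\Lambda)$, and also at least $|r|\Delta$. By (7) the variance is $O(g^2)$, with a constant independent of $M$. Cantelli's inequality gives
$$\mathbb P_S(\mathrm{TP}(s)<\tau)\ge\nu$$
for a constant $\nu>0$ independent of $M$.

Now consider $S$ itself. If $\Delta<Mh$, then surely $\mathrm{TP}(S)=\mu_0+(\beta_0\wedge\gamma_0)\ge\tau$. Otherwise, by (7) and Chebyshev's inequality,
$$\mathbb P_S(\mathrm{TP}(S)<\tau)\le\frac{\omega+Mh}{(M-\Lambda-1)^2h^2}.$$
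Fix $M$ so large that this is at most $\nu/2$.

For every other $\tau$, Lemma 1 gives $\mathbb P_S(\mathrm{TP}(S)<\tau)\le\mathbb P_S(\mathrm{TP}(s)<\tau)$. Summing over the steps of $\phi_j$ shows that $S$ is optimal among standard predictions, and that
$$R(s)-R(S)\ge\nu\epsilon/2\quad\text{whenever } r(s,S)\le r_0. \tag{8}$$

*One sample carries little information.* Let $\mathbb P_0$ be the distribution with $\lambda=0$. For finite $\lambda$, the probability that $|S\cap Y|=i$ is proportional to
$$\frac{\exp(\lambda i)}{i!\,(K-i)!\,(J-i)!\,(N-K-J+i)!}.$$
Shifting $i$ by one gives the identity $\mathbf E[\mathrm{TP}\cdot\mathrm{TN}]=\exp(\lambda)\,\mathbf E[\mathrm{FP}\cdot\mathrm{FN}]$ for the counts of $S$ within the core (Mantel and Hankey, 1975). If $|S\cap Y|$ has mean $\alpha+u$ and variance $\sigma^2$, it follows that
$$\exp(\lambda)=\frac{(\alpha+u)(\delta+u)+\sigma^2}{(\beta-u)(\gamma-u)+\sigma^2}\le\frac{(1+u/\alpha)(1+u/\delta)}{(1-u/\beta)(1-u/\gamma)}.$$
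In an exponential family, the derivative of the divergence from $\mathbb P_0$ with respect to the mean is $\lambda$. Also,
$$\int_0^\Delta\ln(1+u/\alpha)\,du\le\frac{\Delta^2}{2\alpha},\qquad -\int_0^\Delta\ln(1-u/\beta)\,du\le\frac{\Delta^2}{\beta}.$$
Consequently,
$$\mathrm{KL}(\mathbb P_S\,\|\,\mathbb P_0)\le3\Delta^2/\omega\lesssim h^2/\omega. \tag{9}$$
The case $\lambda=\infty$ follows by continuity.

*Conclusion.* Draw $S$ uniformly. From an evaluator of accuracy $\nu\epsilon/8$, take the standard prediction $\hat s$ of smallest estimated risk. If $f=f'=0$, we may instead start from a predictor of regret $\nu\epsilon/4$. Exchanging sure positives into its output and sure negatives out of it makes the output standard, and never lowers TP. In either case $\mathbf E[R(\hat s)-R(S)]\le\nu\epsilon/4$. By (8), $r(\hat s,S)>r_0$ with probability at least $1/2$.

We compare this with the probability of the same event for a fixed $s$. Complementing $s$ and $S$ in the core leaves $r$ unchanged, so we may assume $\varphi=K/N\le1/2$. The Chernoff bound holds for sampling without replacement (Hoeffding, 1963), and gives
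$$\Pr(r(s,S)>r_0)\le\exp\big(-K\,\mathrm{kl}(\varphi+r_0(1-\varphi)\,\|\,\varphi)\big),$$
where $\mathrm{kl}$ is the binary divergence. The ratio of this divergence to $1+\ln(1/\varphi)$ is positive and continuous on $(0,1/2]$, and tends to $r_0$ at $0$. Since $\psi(K,N-K)\le K(1+\ln(1/\varphi))$, the probability is at most $\exp(-\Omega(\psi(K,N-K)))$.

By (9), the mutual information between $S$ and the sample is $O(mh^2/\omega)$. Fano's inequality now yields
$$mh^2/\omega+1\gtrsim\psi(K,N-K)\ge\psi(\beta_0,\delta_0).$$
Since $\omega\asymp\omega_0\lesssim h^2$, the lemma follows. $\square$

### B.2. Proof of the Lower Bound in Theorem 1

Let $W$ be an $\epsilon$-jump. We show that evaluation to accuracy $\Omega(\epsilon)$ requires $1+m\gtrsim D(W)$.

After complementing $y$ if necessary, the steps in the window with $\tau-\frac12\ge t+\ell/2$ sum to at least $\epsilon/2$. After complementing both sets if necessary,
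$$D(W)\le2\rho\,\psi(b\wedge U,d\wedge U). \tag{10}$$

Put $h=\lceil\ell/6\rceil$. There are at most $3h$ of these steps, so some run $\tau_1,\dots,\tau_2$ of at most $h$ of them has sum at least $\epsilon/6$. Set
$$\mu_0=\tau_1-h+\tfrac12,\qquad \Gamma=\tau_2-\mu_0\in\big[h-\tfrac12,\;2h-\tfrac32\big].$$
We have $t+\ell-\mu_0\ge\Gamma$. Since $3h\le(\ell+5)/2$, we also have $\mu_0-t\ge\ell/2+1-h\ge\Gamma$.

Thus every entry of $T(\mu_0)=(a',b',c',d')$ lies in $\mathbb Z+\frac12$ and is at least $\Gamma\ge\ell/12$. Each is at most the corresponding cell of $W$ and within $\ell$ of it, so it is at least $1/13$ of that cell. Define
$$w'=\min(a',b',c',d',\ell^2),\qquad U'=\frac{\min(a'd',b'c')}{w'},\qquad z'=b'\wedge d'.$$
Then $\max(\Gamma,w/13)\le w'\le w$ and $U'\ge\max(z',U/169)$. With $\beta=b'\wedge U'$ and $\delta=d'\wedge U'$, consider
$$E=\big(w'\beta/z',\;\beta,\;w'\delta/z',\;\delta\big).$$
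This table has rank one and smallest entry $w'$. It is at most $T(\mu_0)$. Indeed, if $z'=b'$, its first entry is $w'\le a'$ and its third is at most $w'U'/b'\le c'$. The case $z'=d'$ is symmetric.

Scale the first two entries of $E$ by a common factor, so that the second is rounded down to $\mathbb Z+\frac12$. Scale the last two likewise, so that the third is rounded down. Both factors lie in $[1/3,1]$. Both rounded entries remain at least $\Gamma$, because $\Gamma\in\mathbb Z+\frac12$.

The resulting table $E_0$ has rank one, integer remainders $f,f'$, and smallest entry in $[w/39,w]\subseteq[h/39,36h^2]$. Lemma 4 applies with $\Lambda=39$ and $\epsilon/6$ in place of $\epsilon$. Its bound is $\Omega(D(W))$ by (10). $\square$

### B.3. Proof of the Lower Bound in Theorem 2

Let $W$ be a clear $\epsilon$-jump, and let $\sigma^2=\min(a,b,c,d)$. By complementing both sets, we may assume (10).

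For any $h\in[\ell,\max(\ell,\sigma)]$, put $\mu_0=t+1-h/8$ and $T(\mu_0)=(a',b',c',d')$. Clearness gives $\mu_0\ge kj/n$, which is equivalent to $a'd'\ge b'c'$.

Clearness also gives $t+1\ge h/4\ge\ell/4$. Hence $a'\ge(t+1)/2\ge a/10$, and symmetrically $d'\ge d/10$. We also have $a'\le a$ and $d'\le d$. Since $1\le h\le b\wedge c$, we have $b/8\le b'\le2b$ and $c/8\le c'\le2c$. In particular, $bc\le64ad$.

Define
$$\alpha_0=\max(b'c'/d',\;w/10),\qquad E_0=(\alpha_0,\;b',\;c',\;b'c'/\alpha_0).$$
This table has rank one, is at most $T(\mu_0)$, and leaves remainders $f=f'=0$. For every allowed $h$, its entries are within absolute constant factors of
$$\big(\max(bc/d,w),\;\;b,\;\;c,\;\;d\wedge(bc/w)\big).$$
Let $\omega_*$ be the least of these four numbers. Then $w\le\omega_*\le64\sigma^2$, so we may choose $h=\max(\ell,\sqrt{\omega_*}/8)$. With this choice,
$$h\le\omega_*\le64h^2,\qquad \omega_*/h^2\ge w/\ell^2=\rho.$$

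Every step in the window satisfies $h/8\le\tau-\mu_0\le\min(2h,b',c')$. Lemma 4 therefore applies to prediction, with an absolute $\Lambda$. It gives
$$1+m\gtrsim\rho\,\psi\big(b,\;d\wedge(bc/w)\big)\ge D(W)/2,$$
where the last inequality uses $U\le bc/w$ and (10). $\square$

## C. Appendix C

### C.1. Proof of Proposition 1

Constants here may depend on $\Psi$ and $\epsilon$. Write $\bar k=k\wedge(n-k)$ and $\bar j=j\wedge(n-j)$.

*Upper bounds.* The fat-shattering dimension is always at most $n$, which settles case 1. Changing TP by $\ell$ changes each of the four rates by at most $\ell/(\bar k\wedge\bar j)$. By uniform continuity, every jump of fixed height has $\ell\gtrsim\bar k\wedge\bar j$.

Suppose the recall profiles are constant. By continuity, this also holds at $v=0$ and $v=1$. Every sequence with $\bar j/\bar k\to0$ has a subsequence along which the loss converges uniformly to one of these profiles. Hence jumps of fixed height have $\bar k\lesssim\bar j$. Then $\ell\asymp w\asymp\bar k$ and $\rho\asymp1/\bar k$. The rates occupy $O(1)$ dyadic intervals, so the logarithmic factor in Appendix A.3 is absent. Each $\psi$ term has an argument at most $\bar k$, and therefore
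$$D(W)\le2\rho\,\psi(\bar k,n)\lesssim\log n.$$

If the precision profiles are also constant, the same argument gives $\bar j\lesssim\bar k$. Three cells are then $O(\bar k)$, and they include one of the pairs $\{a,d\}$ and $\{b,c\}$. So $U\lesssim\bar k$ and $D(W)\lesssim1$.

*Lower bounds.* By symmetry we may use the first profile of each kind.

Suppose the recall profile at $v$ is nonconstant. Fix $j$ and $t$ such that it drops between $t/j$ and $(t+1)/j$, and let $k=\lfloor vn\rfloor$. For large $n$, the window $(j,t,1)$ is a jump of fixed height. By (1), $D(W)\ge b\wedge d\gtrsim n$.

Suppose instead that the precision profile at $p$ is nonconstant. Fix $k$ and $t$ in the same way, and let $j=\lfloor pn\rfloor$. Now $U\ge c\wedge d\gtrsim n$, so $D(W)\ge\psi(1,c\wedge U)\gtrsim\log n$.

Finally, suppose the profile is nonconstant above its chance value. Then it drops on an interval bounded away from that value. Taking the fixed integer $j$, respectively $k$, large enough makes the window clear. $\square$

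### C.2. Proof of Proposition 2

All profiles of $F_\beta$, Jaccard and G-TP/PR are constant, since precision or recall vanishes on each. The precision loss has constant recall profiles and the precision profile $1-r$. The losses AM, G-Mean, H-Mean and $\mathrm{AUC}=(1-\mathrm{TPR})(1-\mathrm{TNR})$ have strictly decreasing recall profiles. Proposition 1 thus gives the first three rows.

In the remaining rows, minimal jumps have $\ell=w=1$.

- **Subset 0/1.** Here $b=c=1$, so $U=1$ and $D(W)\asymp1$.
- **More than $r$ mistakes.** A jump has $b+c\in\{r+1,r+2\}$, so $D(W)\le2\psi(r+2,(r+2)^2)\lesssim r\log2r$. At $j=k$ we have $b=c=\lfloor r/2\rfloor+1$ and $a,d\ge15r^2$. This jump is clear and has index $2\psi(b,b^2)\asymp r\log2r$.
- **No true positive.** The cells are $(1,k,j,n-k-j+1)$, so $D(W)\le2\psi(k,n)$. At $j=\lfloor n/(2k)\rfloor$ the jump is clear, with $d\ge n/2$ and $U\ge n/4$. Its index is $\Omega(k\log(n/k))$.
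- **Jaccard index below $1/2$.** At $j=k=\lfloor n/2\rfloor$ we have $t=n/3+O(1)$. For large $n$ the jump is clear and all its cells are $\Theta(n)$. By (1), $D_L\asymp n$.

Theorems 1 and 2 give the stated orders. $\square$

For the ramp of width $\zeta$, one additional true positive changes the Jaccard index by $O(1/n)$. Jumps of fixed height therefore have $\ell\gtrsim\zeta n$, and (1) bounds their index by $O(\min(n,\zeta^{-2}))$. At $j=k$ and for large $n$, the minimal jumps are clear, with $\ell\lesssim1+\zeta n$ and all cells $\Theta(n)$. The matching lower bound again follows from (1).

### C.3. Proof of Theorem 3

Fix a ranking model and relabel it by a uniformly random permutation. Draw the sample and a fresh vector $Y$ from the relabeled model. Suppose that label $e$ occurs $i\ge0$ more times in the sample than label $f$, and let $z\subseteq[n]\setminus\{e,f\}$.

Pair each permutation with the one that exchanges the parameters $\eta,\eta'$ assigned to $e$ and $f$. Put $u=\eta(1-\eta')$ and $u'=\eta'(1-\eta)$. The contribution of this pair to
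$$\Pr(\text{sample},\,Y=z\cup\{e\})-\Pr(\text{sample},\,Y=z\cup\{f\})$$
is a nonnegative multiple of $(u-u')(u^i-u'^{\,i})$, which is nonnegative.

So Lemma 1 applies to the conditional distribution of $Y$ given the sample. It shows that sorting by frequency minimizes the regret averaged over relabelings. With random tie-breaking, sorting has the same regret for every relabeling. That regret is therefore at most the worst-case regret of any other rule over $\mathcal P_{\rm rank}$. $\square$
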